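# Non-packing cube-ideal sets have exponentially many sensitive points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point of $\{0,1\}^n$ is *sensitive* for a cube-ideal set $S$ if adding it to $S$, or deleting it from $S$, destroys cube-idealness. Abdi and Cornuéjols proved that a sensitive point exists whenever the cuboid of $S$ lacks the max-flow min-cut property. We show that if the cuboid does not pack, then at least $2^n/n^4$ points are sensitive. If in addition $S$ misses a sub-hypercube of bounded codimension, then a constant fraction of all points are sensitive. We also show that every restriction-minimal cube-ideal set whose cuboid lacks the max-flow min-cut property has at least $2^{n/3-7}$ sensitive points. Examples show that minimality cannot be dropped from this last statement, and that both additions and deletions must be counted.

## 1 Introduction

Fix an integer $n\ge 1$ and a set $S\subseteq\{0,1\}^n$. Points of $S$ are *feasible*, and the others are *infeasible*. The clutter $\mathrm{cuboid}(S)$ has ground set $[2n]$ and, for each $x\in S$, the member
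$$\{2i-1:x_i=1\}\cup\{2i:x_i=0\}.$$
A *cover* of a clutter is a set meeting every member. The clutter has the *max-flow min-cut property* if, for all nonnegative integer weights $w$, the minimum weight of a cover equals the maximum number of members, repetitions allowed, that together use each element $e$ at most $w_e$ times.

The set $S$ is *cube-ideal* if $\mathrm{conv}(S)$ is described by $\mathbf 0\le x\le \mathbf 1$ and inequalities of the form
$$\sum_{i\in I}x_i+\sum_{j\in J}(1-x_j)\ge 1,\qquad I,J\subseteq[n],\ I\cap J=\emptyset. \tag{1}$$
Equivalently, $\mathrm{cuboid}(S)$ is ideal [2]. This is necessary for the max-flow min-cut property, but not sufficient.

For cube-ideal $S$, call a point $x$ *sensitive* if $S-\{x\}$ or $S\cup\{x\}$ is not cube-ideal. Let $\sigma(S)$ be the number of sensitive points. Our starting point is the following result.

**Theorem 1.1** ([1], Theorem 1.2). *If $S$ is cube-ideal and $\mathrm{cuboid}(S)$ lacks the max-flow min-cut property, then $\sigma(S)\ge1$.*

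How far can this bound be raised? Consider first the case where the property already fails for unit weights, that is, where the cuboid *does not pack*. This happens exactly when $S$ is *non-polar*: it contains no two antipodal points, and its points do not all agree on a coordinate.

A *sub-hypercube* is obtained from $\{0,1\}^n$ by fixing some coordinates. Its *codimension* is the number of fixed coordinates, and its *rank* is the number of free ones. A *hole* is a sub-hypercube disjoint from $S$. Our main result is the following.

**Theorem 1.2.** *Let $S\subseteq\{0,1\}^n$ be cube-ideal and non-polar, and let $\kappa$ be the smallest codimension of a hole. Then*
$$\sigma(S)\ \ge\ \frac{2^n}{\min\{n^4,\,8^{\kappa}\}}.$$

As there are only $2^n$ points, this is optimal up to a polynomial factor, and up to a constant factor when $\kappa$ is bounded.

We next allow arbitrary weights. A *restriction* of $S$ is its intersection with a sub-hypercube, with the fixed coordinates dropped. A *minimal obstruction* is a cube-ideal set whose cuboid lacks the max-flow min-cut property, while the cuboid of every proper restriction of positive dimension has it.

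**Theorem 1.3.** *Let $S\subseteq\{0,1\}^n$ be a minimal obstruction. Then $S$ is non-polar, or at least $2^{(n-7)/3}$ infeasible points are sensitive. In either case, $\sigma(S)\ge 2^{n/3-7}$.*

Restrictions preserve cube-idealness, so a point that is sensitive for a restriction of $S$ is sensitive for $S$. Hence Theorem 1.3 implies Theorem 1.1, as well as the following.

**Corollary 1.4.** *If $S$ is cube-ideal and $\mathrm{cuboid}(S)$ lacks the max-flow min-cut property, then so does the cuboid of some restriction of dimension at most $3\log_2\sigma(S)+21$.*

Three families of examples limit further improvement.

**Proposition 1.5.** *For each $n\ge3$, the hypercube $\{0,1\}^n$ contains*

*(i) a non-polar minimal obstruction with at most $2^{n-1}$ sensitive points, all of them feasible,*

*(ii) a non-polar minimal obstruction with at most four sensitive feasible points, and*

*(iii) a cube-ideal set with exactly four sensitive points whose cuboid lacks the max-flow min-cut property.*

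By (i) and (ii), neither additions alone nor deletions alone admit a bound that grows with $n$. By (iii), the bound in Theorem 1.1 cannot be raised above four without a further hypothesis. We do not know whether the bound in Theorem 1.2 can be raised to $2^{n-1}$, which by (i) would be best possible.

### 1.1 The notion of a tame point

We identify points with subsets of $[n]$, write $\triangle$ for symmetric difference, and write $e_i$ for the point $\{i\}$. We abbreviate $A\cup\{i\}$ to $A+i$ and $A-\{i\}$ to $A-i$. *Twisting* replaces $S$ by $S\triangle x=\{y\triangle x:y\in S\}$, and it preserves all the properties above. An *infeasible component* is a component of the subgraph of the hypercube induced on the infeasible points.

A hole $H$ is *flat* if, for every coordinate $l$ fixed in $H$, the set $S\cap(H\triangle e_l)$ is empty or a sub-hypercube. An infeasible point is *tame* if every hole containing it is flat.

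In §2 we show that at least a quarter of the points of a non-flat hole are sensitive, and we describe $S$ as seen from a tame point. In §3 we use this description to construct antipodal feasible points. Theorem 1.2, Theorem 1.3 and Proposition 1.5 are proved in §4, §5 and §6, respectively.

### 1.2 Related notions and work

In [1], Theorem 1.1 is derived from a structure theorem for $\pm1$-resistant sets. We do not use that structure theorem, and we do not address Conjecture 1.1 of [1], which asks for a sensitive *feasible* point.

Several of our steps are local or quantitative forms of results of Abdi, Cornuéjols and Lee [3] on 1-resistant sets, which are defined using additions only. Lemma 2.2 refines their lemma that a 1-resistant set contained in a facet of the hypercube is a sub-hypercube. The disjointness in Lemma 2.3 comes from their description of induced clutters. The first assertion of Theorem 1.3 is a counterpart of their theorem that the cuboid of a 1-resistant set has the max-flow min-cut property if no restriction is non-polar (see [1], Lemma 1.6 and Theorem 8.2).

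The idea of bounding the dimension of a minimal counterexample by the local size of the infeasible set appears in [2] and [4].

## 2 Flat holes and tame points

The *members at* a point $x$ are the inclusionwise minimal sets in $S\triangle x$. They form the *induced clutter* at $x$. A set is cube-ideal if and only if all its induced clutters are ideal [2]. Recall that if an ideal clutter has a fractional cover of total weight $\alpha$, then it has a cover of size at most $\alpha$.

The holes containing $x$ are exactly the sub-hypercubes obtained by fixing, at their values in $x$, the coordinates in a cover of the induced clutter at $x$.

For points $v,q,q'$, define
$$q\vee_v q':=v\triangle\big((q\triangle v)\cup(q'\triangle v)\big).$$
This point agrees with $q$ and $q'$ where they agree, and differs from $v$ elsewhere.

**Lemma 2.1.** *Let $T$ be cube-ideal, let $H$ be a sub-hypercube with $T\cap H=\{v\}$, and let $l$ be a coordinate fixed in $H$. If $q,q'\in T\cap(H\triangle e_l)$, then $q\vee_v q'\in T$.*

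*Proof.* Restrict to $H\cup(H\triangle e_l)$ and twist so that $v=\mathbf 0$. Then every nonzero point of $T$ contains $l$. Let $z$ be half the incidence vector of $q\cup q'$.

Consider an inequality (1) that is valid for $T$. As $\mathbf 0\in T$, we have $J\neq\emptyset$. If $|J|\ge2$, then $z$ satisfies the inequality because $z\le\frac12\mathbf 1$. If $J=\{j\}$, the inequality reads $x_j\le\sum_{i\in I}x_i$. It holds for $q$ and $q'$, hence for $q\cup q'$, hence for $z$.

So $z$ is a convex combination of points of $T$. Since $z_l=\frac12$, the coefficient of $\mathbf 0$ is $\frac12$. Thus $q\cup q'\in\mathrm{conv}(T)$, and so $q\cup q'\in T$. □

In the rest of this section, $S$ is nonempty and cube-ideal.

**Lemma 2.2.** *A non-flat hole of rank $r$ contains a sub-hypercube of rank $r-2$ consisting of sensitive points. In particular, an infeasible point that is not tame is within Hamming distance two of a sensitive point.*

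*Proof.* Let $H$ be the hole. Choose a fixed coordinate $l$ such that $Q:=S\cap(H\triangle e_l)$ is neither empty nor a sub-hypercube. The smallest sub-hypercube containing $Q$ has an infeasible point. Extend this point to a hole $K$ that is maximal inside $H\triangle e_l$.

Then $K$ has codimension at least two in $H\triangle e_l$, because a half of $H\triangle e_l$ that misses $Q$ also misses the smallest sub-hypercube containing $Q$. After twisting,
$$K=\{x\in H\triangle e_l:x\cap I=\emptyset\},$$
where $I$ consists of at least two free coordinates of $H$.

Pick distinct $a,b\in I$. By maximality, there are $q,q'\in Q$ with $q\cap I=\{a\}$ and $q'\cap I=\{b\}$. For every $v\in H$ with $v_a=v_b=1$, we have $q\vee_v q'\in K$. By Lemma 2.1, $S\cup\{v\}$ is not cube-ideal. □

**Lemma 2.3.** *Let $x$ be infeasible. Suppose that, among the holes containing $x$, all those of maximum rank are flat. Then the members at $x$ are pairwise disjoint, and $x$ is tame.*

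*Proof.* Assume $x=\mathbf 0$, and let $B$ be a minimum cover of the induced clutter. For $l\in B$, there are feasible points meeting $B$ exactly in $l$, and by flatness they form a sub-hypercube. Its least point $A_l$ is a member.

Suppose $e\in A_l\cap A_m$ for distinct $l,m\in B$. Give weight $1$ to the elements of $B-\{l,m\}$ and weight $\frac12$ to $l,m,e$. A feasible point missing $B-\{l,m\}$ contains $\{l,m\}$, $A_l$ or $A_m$. So this is a fractional cover of weight $|B|-\frac12$, contradicting idealness. Hence the sets $A_l$ are pairwise disjoint.

A *transversal* is a set consisting of one element from each $A_l$. Suppose a transversal $B'$ is a cover, and so a minimum one. By flatness, every feasible point that meets $B'$ only in the element of $B'\cap A_l$ contains the member $A_l$. Replacing this element by another element of $A_l$ therefore gives another cover.

Starting from $B$, we conclude that all transversals are covers. Hence every feasible point contains some $A_l$, and there are no other members. All minimal covers are therefore minimum. So every hole containing $x$ lies in a flat hole, and is itself flat. □

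For an infeasible point $x$, let
$$F(x):=\{f:x\triangle e_f\in S\}.$$
These are the elements forming singleton members at $x$. For a member $A$ at a tame point $x$, let
$$Z_x(A):=\{i\notin A\cup F(x):\ x\triangle A\triangle e_i\notin S\}.$$
We write $Z_x(f)$ for $Z_x(\{f\})$, and we omit $x$ from $F(x)$ and $Z_x$ when $x=\mathbf 0$.

A tame point $x$ is *regular* if all its infeasible neighbors are tame. It is *loose* if, for some $f\in F(x)$, some member at $x$ has at least two elements outside $Z_x(f)$.

**Lemma 2.4.** *Suppose $\mathbf 0$ is tame. Then the following statements hold:*

*(i) If a point $y$ contains exactly one member $A$, then $y\in S$ if and only if $y\cap Z(A)=\emptyset$.*

*(ii) If $\mathbf 0$ is regular, then the sets $Z(A)$ are pairwise disjoint.*

*(iii) If $f\in F$ and some member has two elements outside $Z(f)$, then $e_f$ is sensitive.*

*Proof.* **(i)** Pick $a\in A$. The subsets of $y-a$ form a hole, so the feasible points $v$ with $a\in v\subseteq y$ form a sub-hypercube. Its least point is $A$. It contains $y$ if and only if it contains $A+i$ for every $i\in y-A$. No such $i$ belongs to $F$, so (i) follows.

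**(ii)** Suppose $i\in Z(A)\cap Z(A')$ for distinct members $A,A'$. Then $e_i$ is infeasible, and hence tame. The only feasible subset of $A+i$ is $A$, so $A+i$ is a member at $e_i$. The same holds for $A'+i$. These two members intersect, contrary to Lemma 2.3.

**(iii)** Let $A$ be the member, and take distinct $a,b\in A-Z(f)$. Then $\{f,a\}$ and $\{f,b\}$ are feasible, and $\{f,a\}\vee_A\{f,b\}=e_f$. Let $H$ be the sub-hypercube of all subsets of $A$, whose only feasible point is $A$. By Lemma 2.1, $S-\{e_f\}$ is not cube-ideal. □

We need one more source of sensitive points. The same configuration is used in [1], §7.1.

**Remark 2.5.** *If a feasible point has three neighbors lying in infeasible components that are sub-hypercubes, then it is sensitive.*

*Proof.* Let the point be $\mathbf 0$ and the neighbors be $e_1,e_2,e_3$. If $\{1,2\}$ were infeasible, then the component of $e_1$ would contain $e_2$, and hence $\mathbf 0$. So $\{1,2\}$ is feasible, as are $\{1,3\}$ and $\{2,3\}$. Thus $S-\{\mathbf 0\}$ has $\{110,101,011\}$ or $\{110,101,011,111\}$ as a restriction. Neither set is cube-ideal [1]. □

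## 3 Tame points of a non-polar set

Throughout this section, $S$ is cube-ideal and non-polar.

**Lemma 3.1.** *Let $x$ be regular. Then $F(x)\ne\emptyset$. If $x$ is also not loose, then one of the following statements holds:*

*(i) $F(x)=\{f\}$, and $Z_x(f)$ contains at least two members at $x$.*

*(ii) $|F(x)|\ge3$, and every member at $x$ is a singleton.*

*Proof.* Assume $x=\mathbf 0$. Let $A_1,\dots,A_k$ be the members, and put $Z_j:=Z(A_j)$. The feasible points do not agree on a coordinate, so $k\ge2$.

Form a digraph on $[k]$ with an arc $l\to j$ whenever $A_j\subseteq Z_l$. It has no loops, and by Lemma 2.4 (ii) every in-degree is at most one.

Call a pair of distinct indices $l,m$ *admissible* if all members other than $A_l,A_m$ have size at least two. Call it *closed* if, in addition, no arc leaves $\{l,m\}$.

**Claim 1.** *For each admissible pair $l,m$, there is a point $y$, with antipode $\bar y$, such that*

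- *$A_l\cup Z_m\subseteq y$ and $A_m\cup Z_l\subseteq\bar y$, and*
- *every other member that is contained in neither $Z_l$ nor $Z_m$ meets both $y$ and $\bar y$.*

*Consequently, no pair is closed.*

*Proof of Claim.* The sets $A_l\cup Z_m$ and $A_m\cup Z_l$ are disjoint. Let $A_j$ be a member as in the second condition. The sets $A_j-Z_l$ and $A_j-Z_m$ are nonempty and have union $A_j$. As $|A_j|\ge2$, they have distinct representatives. Put the first in $y$ and the second in $\bar y$. These choices are compatible because the members are disjoint. Assign the remaining coordinates arbitrarily.

If the pair is closed, then $A_l$ is the only member in $y$, and $A_m$ is the only member in $\bar y$. Both points are then feasible by Lemma 2.4 (i), contradicting non-polarity. ◊

**Claim 2.** $F\neq\emptyset$.

*Proof of Claim.* Suppose otherwise. Then every pair is admissible, so the digraph has at most one sink. Also $k\ge3$, and there are at most $k$ arcs.

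If there is no sink, then all out-degrees equal one, and we let $l\to m$ be any arc. If there is a sink, call it $l$. Since $2(k-1)>k$, some other index $m$ has out-degree one. In both cases, $l$ has no out-neighbor other than possibly $m$, and $m$ has a unique out-neighbor $j$.

As $\{l,m\}$ is not closed, $j\ne l$. As $\{m,j\}$ is not closed, there is an arc $j\to t$ with $t\neq m$.

Take $y$ from Claim 1 for the pair $l,m$. The only member in $\bar y$ is $A_m$, so $\bar y$ is feasible by Lemma 2.4 (i). The members in $y$ are exactly $A_l$ and $A_j$. We will show that $y$ is feasible too.

The only arc entering $t$ comes from $j$. So either $t=l$, or $A_t$ meets both $y$ and $\bar y$. In either case we may pick $i\in A_t\cap y$, and then $i\in Z_j$. Pick $a\in A_l-\{i\}$ and distinct $b,b'\in A_j$. Let
$$H:=\{v:\ i\in v\subseteq y-a\}.$$
A feasible point of $H$ would contain $A_j$ as its only member and would meet $Z_j$, contrary to Lemma 2.4 (i). So $H$ is a hole. It contains the neighbor $e_i$ of the regular point $\mathbf 0$, so it is flat.

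The points $y-b$ and $y-b'$ lie in $H\triangle e_a$, and they are feasible by Lemma 2.4 (i). Any sub-hypercube containing both of them contains $y$. Hence $y$ is feasible, contradicting non-polarity. ◊

Now assume that $\mathbf 0$ is not loose. Then
$$|A\cap Z(f)|\ge|A|-1\ge 1\qquad\text{for each } f\in F \text{ and each non-singleton member } A. \tag{2}$$

Suppose $|F|\ge3$. The sets $Z(f)$ are disjoint, and $3(|A|-1)>|A|$ whenever $|A|\ge2$. So there is no non-singleton member, and (ii) holds.

Suppose $F=\{f,f'\}$. By (2), each non-singleton member meets both $Z(f)$ and $Z(f')$, so it is contained in neither. The two singletons then form a closed pair, a contradiction.

Suppose finally that $F=\{f\}$. By (2) and disjointness, every arc starts at the index of $\{f\}$. If there were at most one arc, this index would belong to a closed pair. So (i) holds. □

**Proposition 3.2.** *Let $x$ be infeasible. Suppose that every point reachable from $x$ by a path of infeasible points with at most two edges is tame. Then one of the following statements holds:*

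*(i) $x$ is loose.*

*(ii) $x\triangle e_g$ is loose for some $f\in F(x)$ and $g\in Z_x(f)$.*

*(iii) The infeasible component of $x$ is a sub-hypercube of codimension at least three.*

*Proof.* Assume that $x=\mathbf 0$ and that (i) and (ii) fail. Then $\mathbf 0$ is regular and not loose, and so is $e_g$ whenever $f\in F$ and $g\in Z(f)$. Lemma 3.1 applies to all these points. Note also that $\{f,g\}$ is a member at $e_g$, because $e_f$ is the only feasible subset of $\{f,g\}$.

Suppose first that $F=\{f\}$ and that $Z(f)$ contains distinct members $A,A'$. Both have size at least two. Pick $g\in A$. As $g\notin Z(A')$, the point $A'+g$ is feasible. No proper subset of $A'+g$ containing $g$ is feasible, so $A'$ is a member at $e_g$.

For each $b\in A'$, the point $\{f,b\}$ is infeasible. Hence
$$A'\subseteq Z_{e_g}(\{f,g\}).$$
By Lemma 3.1 there is some $h\in F(e_g)$. Since $e_g$ is not loose, $Z_{e_g}(h)$ also meets $A'$. This contradicts Lemma 2.4 (ii) at $e_g$.

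So $|F|\ge3$, and all members at $\mathbf 0$ are singletons. Suppose $g\in Z(f)$ for some $f\in F$. Then $g\notin Z(f')$ for $f'\in F-f$, so $F-f\subseteq F(e_g)$. Thus $e_g$ has at least two singleton members, as well as the member $\{f,g\}$. This contradicts Lemma 3.1.

Hence every $Z(f)$ is empty. All points disjoint from $F$ are infeasible. By Lemma 2.4 (i), all points meeting $F$ exactly once are feasible. This gives (iii). □

## 4 Proof of Theorem 1.2

Write $\sigma:=\sigma(S)$. Non-polarity implies that $n\ge3$, $\kappa\ge2$ and $|S|\le2^{n-1}$. We prove the two bounds separately.

**Claim 1.** $\sigma\ge 2^n/n^4$.

*Proof of Claim.* Let $I$ be the union of the infeasible components that are sub-hypercubes of codimension at least three.

Let $x$ be an infeasible point with no sensitive point within distance four. By Lemma 2.2, all infeasible points within distance two of $x$ are tame. By Lemma 2.4 (iii), neither $x$ nor any neighbor of $x$ is loose. So $x\in I$ by Proposition 3.2. With $V:=\sum_{i=0}^4\binom ni$, we obtain
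$$|I|\ge 2^n-|S|-\sigma V.$$

Each point of $I$ has at least three feasible neighbors. By Remark 2.5, a feasible point that is not sensitive has at most two neighbors in $I$. Counting the edges between $I$ and $S$ gives
$$3|I|\le 2|S|+n\sigma.$$
Together these inequalities yield
$$\sigma(3V+n)\ge 3\cdot2^n-5|S|\ge2^{n-1}.$$
Finally, for $n\ge3$,
$$6V+2n=\tfrac14\,(n^4-2n^3+11n^2+22n+24)\le n^4,$$
and the claim follows. ◊

It remains to prove that $\sigma\ge2^{n-3\kappa}$. If some hole of codimension $\kappa$ is not flat, then Lemma 2.2 gives $\sigma\ge 2^{n-\kappa-2}$, which suffices. So assume that all these holes are flat, and let $\Omega$ be their union.

By Lemma 2.3, each $x\in\Omega$ is tame and has exactly $\kappa$ members. If $x\triangle e_i$ is infeasible, then some transversal of these members avoids $i$, so $x\triangle e_i\in\Omega$. Thus $\Omega$ is a union of infeasible components, and Proposition 3.2 applies at each of its points.

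**Claim 2.** *If some infeasible component $K\subseteq\Omega$ is not a sub-hypercube of codimension at least three, then $\sigma\ge2^{n-3\kappa}$.*

*Proof of Claim.* Call $x\in K$ a *minimizer* if $|F(x)|$ is smallest over $K$.

Suppose $\mathbf 0$ is a minimizer, $f\in F$ and $g\in Z(f)$. If $i\in F(e_g)$, then $i\neq g$ and $\{g,i\}$ is feasible. So either $i\in F-f$, or $\{g,i\}$ is a member at $\mathbf 0$. The latter holds for at most one $i$, and by minimality it holds for one. Thus $g$ lies in a member of size two, and $e_g$ is again a minimizer. In particular,
$$|Z(f)|\le2(\kappa-1).$$

By twisting, these conclusions hold at every minimizer. Proposition 3.2 therefore provides a loose minimizer, which we take to be $\mathbf 0$. Choose $f\in F$, a member $A$, and distinct $a,b\in A-Z(f)$. Let $B$ be a transversal containing $f$ and $a$, and put
$$B':=B-a+b,\qquad W:=B\cup B'\cup Z(f).$$
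Then $|W|\le3\kappa-1$.

Take any point $x$ disjoint from $W$. Then $x\in\Omega$, and $B,B'$ are covers of size $\kappa$ of the induced clutter at $x$. Both are therefore transversals at $x$, so $a$ and $b$ lie in the same member at $x$.

Each of the points $x+f$, $x+f+a$ and $x+f+b$ avoids $Z(f)$, and avoids $B-f$ or $B'-f$. By Lemma 2.4 (i) at $\mathbf 0$, all three are feasible. By Lemma 2.4 (iii) at $x$, the point $x+f$ is sensitive. There are $2^{n-|W|}$ choices for $x$, which proves the claim. ◊

We may now assume that every component in $\Omega$ is a sub-hypercube of codimension at least three. Then $\kappa\ge3$, and every hole of codimension $\kappa$ is an infeasible component.

Let $H$ be such a hole, and let $H'$ be its antipodal image. For each coordinate $f$ fixed in $H$, all points of $H\triangle e_f$ are feasible. By non-polarity, $H'\triangle e_f$ is a hole, and hence an infeasible component. Every point of $H'$ is adjacent to these $\kappa$ components and lies in none of them. It is therefore feasible, and it is sensitive by Remark 2.5. So $\sigma\ge2^{n-\kappa}$, which finishes the proof. □

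## 5 Proof of Theorem 1.3

Let $S$ be a minimal obstruction. Choose an integer $\tau\ge1$ and weights $w\in\mathbb Z_+^{2n}$ such that every cover of $\mathrm{cuboid}(S)$ has weight at least $\tau$, but no $\tau$ members can be packed under $w$. Take $\tau$ as small as possible and, subject to that, take $w$ minimal. Then each element of positive weight lies in a cover of weight exactly $\tau$.

We begin with a routine normalization.

**Claim 1.** *For each pair $\{e,e'\}=\{2i-1,2i\}$, we have $w_e+w_{e'}=\tau$ and $w_e,w_{e'}>0$.*

*Proof of Claim.* The pair is a cover, so $w_e+w_{e'}\ge\tau$. Suppose the inequality is strict. No weight exceeds $\tau$, so both weights are positive. Choose covers $C\ni e$ and $C'\ni e'$ of weight $\tau$. Every member avoids $e$ or $e'$, so $(C-e)\cup(C'-e')$ is a cover. Its weight is less than $\tau$, a contradiction.

Suppose next that $w_e=0$, so that $w_{e'}=\tau$. Restrict $S$ to the points whose members contain $e'$. Any cover of the cuboid of this restriction, together with $e$, covers $\mathrm{cuboid}(S)$, and so has weight at least $\tau$. The restriction therefore yields a packing of $\tau$ members, again a contradiction. ◊

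Thus $\tau\ge2$. If $\tau=2$, then $w=\mathbf 1$ and $S$ is non-polar. In that case Theorem 1.2 gives $\sigma(S)\ge2^n/n^4\ge2^{n/3-7}$, since $4\log_2n-2n/3<7$ for all $n\ge1$.

Assume from now on that $\tau\ge3$. By the choice of $\tau$, we can pack the members corresponding to some points $x^1,\dots,x^{\tau-1}\in S$. By Claim 1, the unused weight is one unit in each pair $\{2i-1,2i\}$. It therefore corresponds to a point of $\{0,1\}^n$, and this point is infeasible. Twist so that it is $\mathbf 0$. Then
$$w_{2i-1}=|\{t:i\in x^t\}|\ge1\qquad\text{for all } i\in[n]. \tag{3}$$
In particular, every cover $B$ of the induced clutter at $\mathbf 0$ satisfies
$$\sum_t|B\cap x^t|\ge\tau. \tag{4}$$

**Claim 2.** *For each $t$, the induced clutter at $\mathbf 0$ has a cover $B_t$ with $|B_t\cap x^t|\ge2$ and $|B_t\cap x^s|=1$ for all $s\ne t$.*

*Proof of Claim.* Subtract the member of $x^t$ from $w$. The remaining weights admit no packing of $\tau-1$ members. By the choice of $\tau$, some cover of the cuboid has remaining weight at most $\tau-2$.

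This cover meets the members of the other $\tau-2$ points $x^s$. So it meets each exactly once and avoids the unused units, which lie on the even elements. It is thus of the form $\{2i-1:i\in B_t\}$, where $B_t$ meets every feasible point. Now (4) gives $|B_t\cap x^t|\ge2$. ◊

**Claim 3.** *The point $\mathbf 0$ is not tame.*

*Proof of Claim.* Suppose otherwise, so that the members at $\mathbf 0$ are disjoint. As $\tau\ge3$, each $x^t$ meets some cover $B_s$ exactly once. Hence $x^t$ contains exactly one member $A^t$. Put $R^t:=x^t-A^t$.

Some member $A$ is contained in $\bigcup_tR^t$. Otherwise some transversal would avoid this union, and it would meet each $x^t$ exactly once, contrary to (4).

Partition $A$ into possibly empty sets $P^t\subseteq R^t$. By Lemma 2.4 (i), each point $x^t-P^t$ is feasible. These points, together with the feasible point $A$, have the same vector sum as $\mathbf 0,x^1,\dots,x^{\tau-1}$. They give a packing of $\tau$ members under $w$, a contradiction. ◊

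Let $\rho$ be the maximum rank of a hole containing $\mathbf 0$.

**Claim 4.** $\rho\ge(n-1)/3$.

*Proof of Claim.* Let $F:=F(\mathbf 0)$. The vector equal to $1$ on $F$ and $\frac12$ elsewhere is a fractional cover of the induced clutter. By idealness,
$$2\rho\ge n-|F|.$$

For $f\in F$, use (3) to choose $t(f)$ with $f\in x^{t(f)}$. Every $B_s$ contains $F$, so $B_s\cap x^{t(f)}=\{f\}$ for all $s\neq t(f)$. Such an $s$ exists, so the map $f\mapsto t(f)$ is injective.

By Claim 2, we may pick $a_f\in B_{t(f)}\cap x^{t(f)}$ different from $f$. Then $B_{t(f)}$ is the only one of the covers $B_s$ containing $a_f$. So the elements $a_f$ are distinct, and $B_1$ contains at most one of them. Hence
$$\rho\ge n-|B_1|\ge|F|-1.$$
Adding the two displayed inequalities proves the claim. ◊

By Claim 3 and Lemma 2.3, some hole of rank $\rho$ is not flat. By Lemma 2.2 and Claim 4, it contains at least $2^{\rho-2}\ge2^{(n-7)/3}$ sensitive points, all of them infeasible. □

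## 6 Proof of Proposition 1.5

**(i)** We use the sets $R_{n-2,1}$ studied in [2, 3]:
$$R:=\{(\mathbf 0,0),(\mathbf 1,0)\}\cup\big\{(v,1):v\in\{0,1\}^{n-1}-\{\mathbf 0,\mathbf 1\}\big\}.$$
This set is non-polar and has $2^{n-1}$ points. At an infeasible point $(v,0)$, the members are $\{n\}$, $v$ and $[n-1]-v$. At the other two infeasible points, all members are singletons.

So, for any point $x$, each induced clutter of $R\cup\{x\}$ consists of pairwise disjoint sets and at most one further set. Its incidence matrix is totally unimodular, so the clutter is ideal. Hence $R$ is cube-ideal, and no infeasible point is sensitive.

By Theorem 1.3, any restriction of $R$ that is a minimal obstruction is non-polar. It remains to check that no proper restriction is non-polar, and we need only consider dimension at least three.

If coordinate $n$ alone is fixed, there is an antipodal feasible pair. If $n$ and another coordinate are fixed, the restriction has at most one feasible point or at most one infeasible point. If $n$ is free, then either all feasible points have $x_n=1$, or exactly one has $x_n=0$ and its antipode in the restriction is feasible. None of these restrictions is non-polar, so $R$ is a minimal obstruction.

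**(ii)** Start with $R_{1,1}=\{000,110,101,011\}$, and append $n-3$ copies of the third coordinate. The convex hull acquires the equations $x_i=x_3$, each of which is a pair of inequalities (1). So the new set is cube-ideal. It is non-polar and has only four points. Each proper restriction has at most two points, and a clutter with at most two members has the max-flow min-cut property.

**(iii)** Let the infeasible points be $\{1\},\{2\},\{3\}$ and $\{1,2,3\}$. The resulting set has an $R_{1,1}$ restriction, so its cuboid lacks the max-flow min-cut property. By a theorem of Lee [5], a set is cube-ideal if all its infeasible components are sub-hypercubes. This applies to our set, and it still applies after a point is added.

The four feasible subsets of $\{1,2,3\}$ are sensitive by Remark 2.5. Any other feasible point has at most one infeasible neighbor. After such a point is deleted, every infeasible component is a point or an edge, so Lee's theorem applies once more. Exactly four points are therefore sensitive. □

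## References

[1] Abdi, A. and Cornuéjols, G.: The max-flow min-cut property and ±1-resistant sets. Discrete Appl. Math. **289**, 455–476 (2021)

[2] Abdi, A., Cornuéjols, G., Guričanová, N., Lee, D.: Cuboids, a class of clutters. J. Combin. Theory Ser. B **142**, 144–209 (2020)

[3] Abdi, A., Cornuéjols, G., Lee, D.: Resistant sets in the unit hypercube. Math. Oper. Res. **46**(1) (2021)

[4] Abdi, A. and Schwarcz, T.: Testing the max-flow min-cut property and the replication conjecture. Preprint (cited from memory; not used in the proofs)

[5] Lee, J.: Cropped cubes. J. Combin. Optimization **7**(2), 169–178 (2003)
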